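\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}

\title{MultilevelPAM: Exact PAM in Almost Linear Time\\ on Noisy High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioning Around Medoids (PAM) is the standard heuristic for $k$-medoids clustering, and each of its iterations is quadratic in the dataset size $n$.
BanditPAM reproduces PAM much faster, but its analysis assumes that few candidates are nearly tied and that the number of swaps is capped.
We replace both assumptions by theorems for noisy high-dimensional data.
Take any $n$ points in $[0,1]^d$ with $d\ge C\log n$, add Gaussian noise of fixed variance to every coordinate, and use $\ell_1$ or $\ell_2$ distance.
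Fix $k$, and suppose that the optimal loss has not already levelled off at $k-1$ medoids.
We prove that, with high probability, PAM converges after $\tO(\sqrt d)$ swaps from every initialization; the trivial bound is $n^k$.
We also give an algorithm, MultilevelPAM, that reproduces each iteration exactly in $\tO(nd)$ time, and hence the entire run in $\tO(nd^{3/2})$ time.
The number of swaps and the time per iteration are both optimal up to logarithmic factors.
On such data, an iteration of BanditPAM can take $\Omega(nd\min(n,d))$ time.
\end{abstract}

\section{Introduction}

Datasets in genomics and computer vision contain many points, each described by many noisy measurements.
The $k$-medoids problem summarizes such a dataset by $k$ of its own points.
Given $x_1,\dots,x_n$ with pairwise distances $\rho_{ij}$, it asks for a set $M\subseteq[n]$ of $k$ medoids with small loss
\begin{equation}\label{eq:loss}
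L(M)=\frac1n\sum_{j=1}^n\min_{m\in M}\rho_{mj}.
\end{equation}
The standard heuristic is PAM \cite{kr}.
It selects $k$ medoids greedily (BUILD) and then repeats the best exchange of a medoid with a non-medoid until none helps (SWAP).
In dimension $d$, an iteration takes time of order $n^2d$.

Tiwari et al.\ \cite{banditpam} treated each choice made by PAM as a best-arm identification problem.
Their algorithm, BanditPAM, follows the trajectory of PAM with high probability and scales almost linearly in $n$ on high-dimensional images and gene expression profiles.
Its $O(n\log n)$ guarantee rests on two assumptions.
First, the losses of the candidates must be well spread at every step, although the steps themselves depend on the data.
Second, the number of swaps is capped at a constant, so the guarantee need not concern the clustering to which PAM converges.
Tiwari et al.\ left it open to derive the first assumption from the process that generates the data.
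They also asked whether sampling coordinates could lower the dependence on dimension to $O(\log d)$.

\medskip\noindent{\bf Additional related work:}
FastPAM1 and FasterPAM \cite{sr} save a factor of $k$ per iteration but remain quadratic.
BanditPAM++ \cite{bpp} reuses samples across iterations under distributional assumptions, and OneBatchPAM \cite{onebatch} optimizes the loss on a single subsample.
For one medoid there are bandit algorithms whose cost depends on the gaps \cite{meddit,corrsh}, and a subquadratic algorithm whose cost is exponential in $d$ \cite{trimed}.
Coordinate sampling has been used for nearest neighbors \cite{bmo}.

Little has been established about the number of swaps \cite{ls}.
It can be exponential on weighted instances of closely related problems \cite{brauer}.
Smoothed analysis \cite{st} bounds the iterations of Lloyd's method \cite{amr} and, for fixed $k$ and $d$, of the Hartigan--Wong method \cite{mvr} by polynomials of high degree in $n$.
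An almost linear running time requires a bound that barely grows with $n$.

\medskip\noindent{\bf Contributions:}
We study an arbitrary signal observed with Gaussian noise in dimension $d\ge C\log n$.
The signal may have any number of ties and need not have separated clusters.
The data enter our bounds through one parameter $\gamma$, which measures the slope of the optimal loss as a function of the number of medoids.
For fixed $k$ and constant $\gamma$ we prove the following, where $\tO$ hides powers of $\log(nd)$.
\begin{itemize}
\item In every search that PAM could face, only $O(\log n)$ candidates are within $c/\sqrt{d\log n}$ of the best (Theorem \ref{thm:ties}).
\item PAM converges after $\tO(\sqrt d)$ swaps (Theorem \ref{thm:swaps}).
\item MultilevelPAM reproduces each iteration in $\tO(nd)$ time (Theorem \ref{thm:time}).
\item Both of these last two bounds are tight up to logarithmic factors, and $O(\log d)$ dependence on the dimension is impossible (Theorem \ref{thm:lower}).
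\end{itemize}
To our knowledge, this is the first guarantee for running PAM to convergence in time almost linear in $n$ that assumes nothing about the gaps or the number of swaps.

The proofs rest on one observation: in high dimension, shrinking the noise of a point moves it closer to \emph{every} other point.
This is a form of the hubness phenomenon \cite{hubs}.
The length of a point's noise vector therefore acts as a random handicap, whichever medoids it competes against.
We exploit it with a shifting argument in the spirit of isolation lemmas \cite{mvv,bv} and of following the perturbed leader \cite{kv}.
Shifting many points at once gives a tail bound strong enough to cover all medoid sets.
As in the smoothed analysis of Max-Cut \cite{er}, we then take a union bound over sequences of moves.
The new point is that each move has only polylogarithmically many possible successors, which removes the powers of $n$ from the result.

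\section{Preliminaries}\label{sec:prelim}

Fix $k\ge1$, $p\in[1,2]$ and $\sigma\in(0,1]$.
We use the normalized distance
\[
\rho_{ij}=\|x_i-x_j\|,\qquad \|v\|=\Big(\frac1d\sum_{t=1}^d|v_t|^p\Big)^{1/p}.
\]
The normalization does not affect PAM.
We write $S+i$ for $S\cup\{i\}$ and set $L(\emptyset)=\infty$.
Running times count operations on real numbers.

\subsection{Partitioning Around Medoids (PAM)}

Both phases of PAM reduce to one problem.
Given $S\subseteq[n]$ with $|S|<k$, find
\begin{equation}\label{eq:search}
\arg\min_{i\notin S}L(S+i).
\end{equation}
\noindent{\bf BUILD:} Starting from $S=\emptyset$, solve \eqref{eq:search} and add the solution to $S$, $k$ times.

\noindent{\bf SWAP:} Given $M$, solve \eqref{eq:search} for each of the $k$ sets $S=M\setminus\{m\}$.
Move to the best resulting set if it improves on $M$, and stop otherwise.

Ties are broken by index.
The \emph{contenders} for $S$ at tolerance $\Delta$ are
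\[
\cC_S(\Delta)=\Big\{i\notin S:\ L(S+i)\le\min_{j\notin S}L(S+j)+\Delta\Big\}.
\]
A \emph{best-replacement sequence} is a sequence of $k$-sets of strictly decreasing loss, in which each set arises from the previous one by removing a medoid and adding a solution of \eqref{eq:search}.
The SWAP phase produces such a sequence.

\subsection{Data model}

An adversary chooses a \emph{signal} $a_1,\dots,a_n\in[0,1]^d$.
The algorithm sees only
\begin{equation}\label{eq:model}
x_i=a_i+\sigma g_i,\qquad g_1,\dots,g_n\sim N(0,I_d)\text{ independent}.
\end{equation}
Throughout, $n$ is sufficiently large and $d\ge C_*\log n$, where $C_*$ is a large constant depending on $p$ and $\sigma$.
There is no upper limit on $d$.
Other constants may depend on $k$, $p$ and $\sigma$, but never on the signal.

Let $\OPT_K=\min_{|M|=K}L(M)$.
We define the \emph{elbow slope} of the dataset as
\begin{equation}\label{eq:gamma}
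\gamma=\min\Big\{1,\ \max_{k\le K\le n}\frac{\OPT_{k-1}-\OPT_K}{K}\Big\}.
\end{equation}
Thus $\gamma=1$ when $k=1$, and $\gamma=\Omega(1)$ whenever some bounded number of medoids does noticeably better than $k-1$ medoids.

The elbow slope places no restriction on ties.
For example, when $p=2$ we have $\rho_{ij}^2=\|a_i-a_j\|^2+2\sigma^2+O(\sqrt{\log n/d})$ for all $i\ne j$ with high probability.
Hence $\gamma=\Omega(1)$ for a signal spaced evenly around a circle of constant radius, once $d/\log n$ is large.
Yet before noise is added, all $n$ candidates for the first medoid are tied.

\section{MultilevelPAM}

We will show that accuracy $\varepsilon\approx1/\sqrt d$ suffices to discard almost all candidates.
At this accuracy BanditPAM may need about $d$ distances per candidate, or $d^2$ operations.
Sampling a few coordinates per distance is cheaper but introduces bias, because the loss takes a root and a minimum of the sampled averages.
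We remove the bias with the multilevel Monte Carlo method \cite{giles}, which corrects many crude evaluations by a few accurate ones.

\subsection{Adaptive search}

Let $R$ be the largest entry of the data matrix minus the smallest.
Algorithm \ref{alg} is successive elimination \cite{emm}, using an estimator that is accurate to $\pm\varepsilon$ with probability at least $1-\delta$.
MultilevelPAM runs PAM with Algorithm \ref{alg} in place of \eqref{eq:search}.
Its $t$-th call uses $\delta=1/(2t^2n^2(Q+1))$, where $Q=\lceil\frac12\log_2(nd)\rceil$.
It needs to know neither $\sigma$ nor $\gamma$.

\begin{algorithm}[h]
\caption{\texttt{Multilevel-Search}$(S,\delta)$}\label{alg}
\begin{algorithmic}[1]
\State $D_j\gets\min_{m\in S}\rho_{mj}$ for all $j$ \Comment{$D_j=\infty$ if $S=\emptyset$}
\State $\mathcal A\gets[n]\setminus S$
\For{$q=0,1,\dots,Q$}
\State $\varepsilon_q\gets R\,2^{-q}$
\State $\widehat L_i\gets\texttt{Estimate}(i,\varepsilon_q,\delta)$ for all $i\in\mathcal A$
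\State $\mathcal A\gets\{i\in\mathcal A:\widehat L_i\le\min_{j\in\mathcal A}\widehat L_j+2\varepsilon_q\}$
\EndFor
\State Compute $L(S+i)$ exactly for all $i\in\mathcal A$
\State \Return the best candidate and its loss
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic details}\label{sec:est}

Fix a candidate $i$, let $\bar\ell=\lceil\log_2d\rceil$, and draw $J$ uniformly from $[n]$.
For $0\le\ell<\bar\ell$, let $\rho^{(\ell)}$ be the normalized $\ell_p$ distance between $x_i$ and $x_J$ on $2^\ell$ coordinates sampled with replacement.
Let $\rho^{(\bar\ell)}=\rho_{iJ}$.
With $Y_\ell=\min(\rho^{(\ell)},D_J)$ and $Y_{-1}=0$,
\begin{equation}\label{eq:telescope}
L(S+i)=\E Y_{\bar\ell}=\sum_{\ell=0}^{\bar\ell}\E[Y_\ell-Y_{\ell-1}].
\end{equation}
The routine $\texttt{Estimate}(i,\varepsilon,\delta)$ replaces the $\ell$-th term by an average of
\[
N_\ell=\big\lceil24(\bar\ell+1)R^2\,2^{-\ell}/\varepsilon^2\big\rceil
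\]
independent copies of $Y_\ell-Y_{\ell-1}$.
Within one copy, both terms use the same reference point $J$.
It repeats this computation $\lceil8\log(1/\delta)\rceil$ times and returns a median.

\section{Analysis of the Algorithm}

We first bound the number of contenders, then the number of swaps, and finally the running time.
The proofs are in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:ties}
There is a constant $c>0$ such that, for every signal, the following holds with probability at least $1-1/n$.
If $\gamma\ge n^{-1/2}$, then simultaneously for all $S$ with $|S|<k$,
\[
\Big|\cC_S\Big(\frac{c\,\gamma}{\sqrt{d\log n}}\Big)\Big|=O(\log n).
\]
\end{theorem}

Because the bound holds for all $S$ at once, it applies to the sets that PAM chooses after seeing the data.

\begin{theorem}\label{thm:swaps}
For every signal, the following holds with probability at least $1-1/n$.
If $\gamma\ge n^{-1/2}$, then every best-replacement sequence has length
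\[
O\big(\gamma^{-2}\sqrt d\,\log^{2k+1}n\big).
\]
In particular, PAM converges within this many swaps from every initialization.
\end{theorem}

\begin{theorem}\label{thm:time}
On every input, MultilevelPAM makes the same choices as PAM with probability at least $1-1/n$.
On data drawn from \eqref{eq:model}, the following holds with probability $1-O(1/n)$.
If $\gamma\ge n^{-1/2}$, then BUILD and each SWAP iteration take $O(\gamma^{-2}nd\log^5(nd))$ time, and the entire run takes time
\[
O\big(\gamma^{-4}\,n\,d^{3/2}\log^{2k+6}(nd)\big).
\]
\end{theorem}

\noindent\textbf{Remark 1:}
Substituting Theorem \ref{thm:ties} into the gap-dependent bound of \cite[Theorem 1]{banditpam} gives $O(\gamma^{-2}nd\log^2n)$ distance evaluations per search.
This accounts for almost linear scaling of BanditPAM itself when $\gamma$ is constant and $C_*\log n\le d\le n^{o(1)}$.

\medskip\noindent\textbf{Remark 2:}
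Theorems \ref{thm:ties} and \ref{thm:swaps} use the data model only through Lemma \ref{lem:radial}, so they also apply to perturbations of arbitrary dissimilarities, such as tree edit distance.
Let $\rho^0_{ij}\in[0,1]$ be symmetric, let $u_i\sim N(0,s^2)$ be independent, and suppose $w=3s\sqrt{\log n}\le1/10$.
Put $\rho_{ij}=\rho^0_{ij}+4w+u_i+u_j$ for $i\ne j$, and $\rho_{ii}=0$.
The two conclusions of Lemma \ref{lem:radial} hold with $\kappa=1$ and $\eta=s^2/(10w)$.
Both theorems follow with $1/s$ in place of $\sqrt d$.

\section{Lower Bounds}

The next theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
The following hold in the model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] Let $k=1$.
An algorithm that finds the medoid with probability at least $2/3$ for every signal must read $\Omega(nd/\log n)$ entries in expectation for some signal.
\item[(b)] Let $k=2$ and $\log^4n\le d\le n$.
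There is a signal for which, with probability at least $1-1/n$, we have $\gamma=\Omega(1/\log n)$ and PAM makes $\Omega(\sqrt d/\log^{3/2}n)$ swaps after BUILD.
\item[(c)] Let $n$ be even, and place half of the signal at $(0,\dots,0)$ and half at $(1,\dots,1)$.
Run BanditPAM with constant batch size, $\delta\le1/n$, and valid sub-Gaussian parameters.
With probability $1-o(1)$, its first search makes $\Omega(n\min(n,d))$ distance evaluations.
\end{enumerate}
\end{theorem}

Part (a) shows that the time per iteration in Theorem \ref{thm:time} is optimal up to logarithmic factors.
Part (b) shows the same for the dependence on $n$ and $d$ in Theorem \ref{thm:swaps}.
It also shows that no cap depending only on $k$ guarantees convergence.
In part (c) each evaluation costs $d$ operations, so MultilevelPAM saves a factor of $\min(n,d)$, up to logarithms, on a mixture of two Gaussians.

\section{Discussion and Conclusions}

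On noisy high-dimensional data with constant elbow slope, PAM can be run to convergence in time almost linear in $n$.
Noise in many coordinates limits both the number of near-ties and the number of swaps.
Coordinate sampling then reduces the cost of an iteration to roughly the cost of reading the data.

The elbow slope is used only to ensure that a contender would serve $\Omega(\gamma n)$ points.
Some condition of this kind appears necessary.
For $p=2$, place one signal point at the center of the cube and the others at random vertices, with one planted pair at Hamming distance $d/5$.
BUILD selects the center and then a member of the planted pair.
It thus solves an instance of the light bulb problem \cite{valiant}, for which we know no almost linear algorithm.

Our results treat $k$ as fixed and do not cover $d=o(\log n)$.
The constants deteriorate as $\sigma\to0$, and we have not optimized them or the powers of $\gamma$ and $\log n$.
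We report no experiments.
Although the number of iterations and the cost of one iteration are separately tight, we do not know whether sharing work between iterations can reduce the total to $\tO(nd)$.

\appendix
\section{Proofs of Theorems \ref{thm:ties}, \ref{thm:swaps} and \ref{thm:time}}\label{app:upper}

Below, $Z$ and $Z_t$ denote standard Gaussian variables.
We use the following case of Bernstein's inequality for sub-exponential variables \cite[Section 2.8]{hdp}.

\begin{fact}\label{fact}
Let $d\ge\log n$, and let $X_1,\dots,X_d$ be independent with $0\le X_t\le4(1+Z_t^2)$.
With probability at least $1-n^{-5}$, their average is within $O(\sqrt{\log n/d})$ of its expectation.
\end{fact}

For $s>0$, the function $\varphi_s(b)=\E|b+sZ|^p$ is even and smooth.
Its second derivative is positive, since it is the convolution of a Gaussian density with the nonzero positive measure $(|\cdot|^p)''$.
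We abbreviate $\varphi=\varphi_{\sqrt2\sigma}$.

\subsection{The length of the noise}

Write $g_i=e^{u_i}\theta_i$, where $\theta_i$ has Euclidean length $\sqrt d$.
The variables $u_1,\dots,u_n,\theta_1,\dots,\theta_n$ are independent.
Once $\theta=(\theta_i)$ is fixed, all distances and losses are functions of $u=(u_i)$, and $\rho_{ij}$ depends only on $u_i$ and $u_j$.
We write $L(M;u)$, $\gamma(u)$ and $\cC_S(\Delta;u)$ to show this dependence.

\begin{lemma}\label{lem:radial}
There are a constant $\kappa\in(0,1]$ and numbers $\eta\le w\le1/10$, with $\eta=\Theta(1/\sqrt{d\log n})$, such that:
\begin{enumerate}
\item[(i)] The density of $u_i$ varies by a factor of at most $2$ on every subinterval of $[-2w,2w]$ of length $\eta$.
\item[(ii)] Call $\theta$ \emph{regular} if, throughout $[-2w,2w]^n$, every $\rho_{ij}$ with $i\neq j$ lies in $[0,4]$ and increases in $u_i$ with slope between $\kappa$ and $2$.
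With probability at least $1-n^{-2}$, $\theta$ is regular and $u\in[-w,w]^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=C\sqrt{\log n/d}$ for a large absolute constant $C$, and let $\eta=1/(10dw)\le w$.
Taking $C_*$ large makes $w$ as small as we need.
The density of $u_i$ is proportional to $\exp(du-de^{2u}/2)$.
Its logarithmic derivative $d(1-e^{2u})$ has absolute value at most $6dw$ on $[-2w,2w]$.
Since $e^{0.6}<2$, this proves (i).

For (ii), Fact \ref{fact} applied to the squared coordinates of $g_i$ gives $|u_i|\le w$.
Next fix $i\ne j$ and let $b=a_i-a_j\in[-1,1]^d$.
Then
\[
\E\|x_i-x_j\|^p-\E\|a_i-x_j\|^p=\frac1d\sum_t\big(\varphi(b_t)-\varphi_\sigma(b_t)\big).
\]
By strict convexity, $\varphi(b_t)=\E\varphi_\sigma(b_t+\sigma Z)>\varphi_\sigma(b_t)$.
By compactness, the difference is at least a positive constant.
Both expectations are also bounded above by a constant.
Fact \ref{fact} and a union bound therefore give a constant $\kappa\in(0,1]$ such that, with probability at least $1-n^{-2}$, we have $u\in[-w,w]^n$ and
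\begin{equation}\label{eq:denoise}
\|x_i-x_j\|\ge\|a_i-x_j\|+2\kappa\qquad\text{for all }i\ne j.
\end{equation}

We show that $\theta$ is regular on this event.
Since $p\le2$, we have $\|\theta_i\|\le1$.
On $[-2w,2w]^n$, each point therefore lies within $5/4$ of its signal and moves at speed at most $5/4$ as its coordinate $u_i$ varies.
This gives both upper bounds.

For the lower bound on the slope, take any $u'\in[-2w,2w]^n$.
The corresponding points $x_j'$ lie within $4w$ of the observed points $x_j$.
The function $f(t)=\|a_i+\sigma t\theta_i-x_j'\|$ is convex.
At $t=e^{u_i'}$, inequality \eqref{eq:denoise} gives $f(t)-f(0)\ge2\kappa-12w\ge\kappa$.
Hence, for $h\ge0$,
\[
f(te^h)-f(t)\ge(e^h-1)\big(f(t)-f(0)\big)\ge\kappa h.\qedhere
\]
\end{proof}

From now on, condition on a regular $\theta$; this does not change the law of $u$.
Fix a power of two $\gamma_0\in[n^{-1/2}/2,\,1]$, and set
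\[
\lambda=\frac{\kappa\gamma_0}{16},\qquad\Delta=\frac{\lambda\eta}2,\qquad r=\lceil(k+2)\log n\rceil.
\]
Note that $\Delta\le\gamma_0/4$.
The \emph{gain} of $i$ over $S$ is $L(S)-L(S+i)$.

\begin{lemma}\label{lem:loss}
The following hold on $[-2w,2w]^n$, for all nonempty $M$ and all $S$ with $|S|<k$.
\begin{enumerate}
\item[(i)] $L(M)$ is nondecreasing in every $u_j$.
Changing all coordinates by at most $h$ changes it by at most $4h$.
Changing one coordinate $j\notin M$ by at most $h$ changes it by at most $2h/n$.
\item[(ii)] Some $i\notin S$ has gain at least $\gamma(u)$ over $S$.
\item[(iii)] If $i\notin S$ has gain at least $\gamma_0/2$ over $S$, then lowering $u_i$ by $h$ lowers $L(S+i)$ by at least $\lambda h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from regularity, since a coordinate $j\notin M$ affects only the $j$-th term of \eqref{eq:loss}.

Part (ii) is trivial for $S=\emptyset$.
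Otherwise, let $M^*$ attain $\OPT_K$.
Comparing the terms of \eqref{eq:loss} one at a time gives
\[
\OPT_{k-1}-\OPT_K\le L(S)-L(S\cup M^*)\le\sum_{i\in M^*\setminus S}\big(L(S)-L(S+i)\big),
\]
and the sum has at most $K$ terms.

For (iii), let $D_j=\min_{m\in S}\rho_{mj}$.
If $S\ne\emptyset$, the gain is $\frac1n\sum_j\max(D_j-\rho_{ij},0)$, and each term is at most $4$.
So at least $\gamma_0n/8-1\ge\gamma_0n/16$ indices $j\ne i$ satisfy $\rho_{ij}<D_j$.
This is also true if $S=\emptyset$.
Lowering $u_i$ by $h$ lowers each of the corresponding terms of $L(S+i)$ by at least $\kappa h$, and raises no term.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ties}}

Let $\Omega=\{u\in[-w,w]^n:\gamma(u)\ge\gamma_0\}$, and fix $S$.
For each $I\subseteq[n]\setminus S$ of size $r$, define
\[
E_I=\{u\in\Omega:\ I\subseteq\cC_S(\Delta;u)\},\qquad E_I'=\{u-\eta\mathbf 1_I:\ u\in E_I\}.
\]
We claim that the sets $E_I'$ are pairwise disjoint.
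Let $u\in E_I$, $u'=u-\eta\mathbf 1_I$ and $L^*=\min_{j\notin S}L(S+j;u)$.
By Lemma \ref{lem:loss}(ii), each $i\in I$ has gain at least $\gamma_0-\Delta\ge\gamma_0/2$ at $u$.
Lowering $u_i$ first, and then the other coordinates in $I$, gives
\[
L(S+i;u')\le L^*+\Delta-\lambda\eta=L^*-\lambda\eta/2\qquad(i\in I).
\]
On the other hand, Lemma \ref{lem:loss}(i) gives
\[
L(S+j;u')\ge L^*-2r\eta/n\qquad(j\notin S\cup I).
\]
For large $n$ we have $4r<\lambda n$.
Thus at $u'$, every member of $I$ is strictly better than every other candidate.
The point $u'$ determines $I$, which proves the claim.

By Lemma \ref{lem:radial}(i), $\Pr(E_I)\le2^r\Pr(E_I')$.
Summing over $I$,
\[
\E\left[\mathbf 1_\Omega\binom{|\cC_S(\Delta)|}{r}\right]=\sum_I\Pr(E_I)\le2^r.
\]
Since $\binom{8r}r\ge8^r$, Markov's inequality and a union bound over at most $n^k$ sets $S$ give
\begin{equation}\label{eq:few}
\Pr\big(u\in\Omega\text{ and }|\cC_S(\Delta)|\ge8r\text{ for some }S\big)\le n^k4^{-r}\le n^{-2}.
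\end{equation}
Take a union bound over the $O(\log n)$ values of $\gamma_0$, and add the failure probability in Lemma \ref{lem:radial}.
The value with $\gamma_0\le\gamma<2\gamma_0$ has $\Delta=\Omega(\gamma/\sqrt{d\log n})$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:swaps}}

We reveal $u$ in two stages.
Its approximate value determines a short list of possible replacements for every $S$.
Its exact value then prevents many of these replacements from having almost the same loss.

\medskip\noindent\textbf{Step 1: Fixing the lists.}
Partition $[-w,w]^n$ into congruent cubes of side $\xi\in[\Delta/16,\Delta/8]$.
Call a cube \emph{good} if it contains a point $u^\circ\in\Omega$ with $|\cC_S(\Delta;u^\circ)|<8r$ for all $S$.
By \eqref{eq:few}, the probability that $u$ lies in $\Omega$ but not in a good cube is at most $n^{-2}$.

Fix a good cube $\mathcal Q$ and such a point $u^\circ$, and put $\cC_S^\circ=\cC_S(\Delta;u^\circ)$.
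Throughout $\mathcal Q$, every loss is within $4\xi\le\Delta/2$ of its value at $u^\circ$.
This has two consequences.
First, at every $u\in\mathcal Q$, all solutions of \eqref{eq:search} belong to $\cC_S^\circ$.
Second, every $i\in\cC_S^\circ$ has gain at least $\gamma_0-2\Delta\ge\gamma_0/2$ throughout $\mathcal Q$.
By Lemma \ref{lem:loss}(iii), $L(S+i)$ therefore increases in $u_i$ with slope at least $\lambda$ on $\mathcal Q$.

Condition on $u\in\mathcal Q$.
The coordinates of $u$ remain independent, and by Lemma \ref{lem:radial}(i) each has density at most $2/\xi$.

\medskip\noindent\textbf{Step 2: Excluding flat chains.}
A \emph{chain} consists of a $k$-set $M_0$ and pairs $(S_1,i_1),\dots,(S_r,i_r)$ such that, with $U_t=M_0\cup\{i_1,\dots,i_t\}$,
\[
S_t\subseteq U_{t-1},\qquad|S_t|=k-1,\qquad i_t\in\cC^\circ_{S_t}\setminus U_{t-1}.
\]
The collection of chains does not depend on $u\in\mathcal Q$.
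It has at most $n^kH^r$ members, where $H=8r(k+r)^{k-1}$.
Put $\nu=\lambda\xi/(32H)$, and call a chain \emph{flat} if
\[
|L(S_t+i_t;u)-L(M_0;u)|\le\nu\qquad\text{for }t=1,\dots,r.
\]

Fix a chain, and condition on all coordinates other than $i_1,\dots,i_r$.
Let $u^{(t)}\in\mathcal Q$ be obtained from $u$ by resetting coordinates $i_{t+1},\dots,i_r$ to their values in $u^\circ$.
None of these indices lies in $S_t+i_t$.
By Lemma \ref{lem:loss}(i), replacing $u$ by $u^{(t)}$ changes $L(S_t+i_t)$ by at most $2r\xi/n$.
Likewise, replacing $u$ by $u^{(0)}$ changes $L(M_0)$ by at most $2r\xi/n$.
Since $\lambda=\Omega(n^{-1/2})$ and $rH$ is polylogarithmic, $4r\xi/n\le\nu$ for large $n$.
A flat chain therefore satisfies
\begin{equation}\label{eq:flat}
|L(S_t+i_t;u^{(t)})-L(M_0;u^{(0)})|\le2\nu\qquad\text{for }t=1,\dots,r.
\end{equation}

Under our conditioning, $L(M_0;u^{(0)})$ is a constant, and the $t$-th inequality involves only $u_{i_1},\dots,u_{i_t}$.
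Given the first $t-1$ of these variables, the slope bound from Step 1 confines $u_{i_t}$ to an interval of length at most $4\nu/\lambda$.
This event has probability at most $8\nu/(\lambda\xi)=1/(4H)$.
Hence \eqref{eq:flat} has probability at most $(4H)^{-r}$.
The probability that any chain is flat is at most $n^k4^{-r}\le n^{-2}$.

\medskip\noindent\textbf{Step 3: Counting swaps.}
Suppose no chain is flat.
Consider a segment of a best-replacement sequence along which the loss falls by at most $\nu$, and let $M_0$ be its first set.
If $r$ distinct points outside $M_0$ became medoids during the segment, their first entries would form a flat chain.
So the segment uses fewer than $k+r$ points.
Its sets are distinct, so there are at most $(k+r)^k$ of them.

All losses lie in $[0,4]$, so the whole sequence splits into at most $4/\nu+1$ such segments.
Its length is at most
\[
\Big(\frac4\nu+1\Big)(k+r)^k=O\Big(\frac{r^{2k}}{\lambda^2\eta}\Big)=O\big(\gamma_0^{-2}\sqrt d\,\log^{2k+1}n\big).
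\]
Average over the good cubes, take a union bound over $\gamma_0$, and add the failure probability in Lemma \ref{lem:radial}.
The total is $O(n^{-2}\log n)\le1/n$, and choosing $\gamma_0\le\gamma<2\gamma_0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:time}}

\noindent\textbf{The estimator.}
Fix $J$, and write $\rho=\rho_{iJ}$.
For $\ell<\bar\ell$, the variable $(\rho^{(\ell)})^p$ is an average of $2^\ell$ independent terms in $[0,R^p]$ with mean $\rho^p$.
Its variance is at most $R^p\rho^p2^{-\ell}$.
Since $|t^{1/p}-1|\le|t-1|$ for $t\ge0$, and $\rho\le R$,
\[
\E(\rho^{(\ell)}-\rho)^2\le R^p\rho^{2-p}2^{-\ell}\le R^22^{-\ell}.
\]
(If $\rho=0$, the left side is zero.)
Taking a minimum with $D_J$ is $1$-Lipschitz, so
\[
\E(Y_\ell-Y_{\ell-1})^2\le(1+\sqrt2)^2R^22^{-\ell}\le6R^22^{-\ell}\qquad(1\le\ell\le\bar\ell).
\]
The same bound holds for $\ell=0$, because $0\le Y_0\le R$.

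By \eqref{eq:telescope} and the choice of $N_\ell$, each repetition in \texttt{Estimate} is unbiased and has variance at most $\varepsilon^2/4$.
By Chebyshev's inequality it is accurate to $\pm\varepsilon$ with probability at least $3/4$.
By Hoeffding's inequality the median is accurate with probability at least $1-\delta$.
A sample at level $\ell$ costs $O(2^\ell)$ time, so one estimate in round $q$ costs
\begin{equation}\label{eq:cost}
O\big((4^q\log^2d+d)\log(1/\delta)\big).
\end{equation}

\noindent\textbf{Correctness.}
A call makes at most $n(Q+1)$ estimates.
All estimates in all calls are therefore accurate, except with probability $\sum_t1/(2t^2n)<1/n$.
When they are, no minimizer of \eqref{eq:search} is eliminated.
The final exact comparison then returns the choice of PAM, including in the case of ties.

\medskip\noindent\textbf{Running time.}
With probability $1-O(1/n)$, all estimates are accurate, the conclusions of Theorems \ref{thm:ties} and \ref{thm:swaps} hold, and $R^2=O(\log(nd))$.
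PAM never revisits a set, so there are $O(n^k)$ calls and $\log(1/\delta)=O(\log(nd))$ in each.

Let $\Delta_*=c\gamma/\sqrt{d\log n}$.
Candidates that survive round $q$ belong to $\cC_S(4\varepsilon_q)$, so those entering round $q$ belong to $\cC_S(8\varepsilon_q)$.
The latter also holds for $q=0$, since all losses lie in $[0,R]$.

In rounds with $8\varepsilon_q>\Delta_*$, there are at most $n$ candidates and $4^q\le64R^2/\Delta_*^2$.
Summing \eqref{eq:cost} over these rounds gives $O(\gamma^{-2}nd\log^5(nd))$.
In the remaining rounds, there are $O(\log n)$ candidates and $4^q\le4nd$, so their total cost is $O(nd\log^4(nd))$.
An exact evaluation costs $O(nd)$, which is within the bound \eqref{eq:cost} for round $Q$.
Computing all $D_j$ also costs $O(nd)$.

BUILD and each SWAP iteration make $k$ calls, which proves the bound per iteration.
Multiplying by the bound of Theorem \ref{thm:swaps} gives the total. \qed

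\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Part (a): entries read}

We use the change-of-measure method of bandit lower bounds \cite{kcg}.
Let $\tau^2=C_1\sqrt{\log n/d}$ for a large constant $C_1$.
Taking $C_*$ large ensures $\tau\le1/2$.
Under the law $P_0$, the entries of the signal are independent and uniform on $\{\frac12-\tau,\frac12+\tau\}$.
The law $P_i$ is the same, except that every entry of $a_i$ equals $\frac12$.

Under $P_i$, for distinct $j,l\ne i$,
\[
\E\rho_{ij}^p=\varphi(\tau),\qquad\E\rho_{jl}^p=\tfrac12\big(\varphi(0)+\varphi(2\tau)\big)\ge\varphi(\tau)+\Omega(\tau^2).
\]
For large $C_1$, Fact \ref{fact} shows that, with probability at least $1-1/n$, every distance involving $i$ is smaller than every distance between two other points.
Then $i$ is the unique medoid.
So the algorithm outputs $i$ with probability at least $0.6$ under $P_i$.

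Under $P_0$, all but at most $10$ indices are output with probability at most $0.1$.
For such an index $i$, Pinsker's inequality shows that the KL divergence between the algorithm's transcripts under $P_0$ and $P_i$ is at least $1/2$.
Entries are independent under both laws, and only those of $x_i$ differ in distribution.
Each of these has KL divergence at most its $\chi^2$ divergence, which is $\cosh(\tau^2/\sigma^2)-1=O(\log n/d)$.
By the chain rule, the algorithm reads $\Omega(d/\log n)$ entries of $x_i$ in expectation under $P_0$.
Summing over $i$, and choosing a signal that is at least as costly as the average, proves (a). \qed

\subsection{Part (b): number of swaps}

We construct points $f_0,f_1,\dots$ such that $f_0$ is the medoid and the best partner of $f_j$ is $f_{j+1}$.

\medskip\noindent\textbf{Sites and clients.}
Let $N$ be the largest power of two below $c_0\sqrt d/\log^{3/2}n$, for a small constant $c_0$, and let $h=\log_2(2N)$.
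Note that $N\to\infty$.
The points $f_0,\dots,f_{N/2}$ are \emph{sites}.
All other points are \emph{clients}, divided as evenly as possible among the types $(z,e)\in\{0,\dots,N-1\}\times\{\pm1\}$.
Site $f_i$ \emph{covers} type $(z,e)$ if the sign
\[
s_i(z,e)=e\,(-1)^i\operatorname{sgn}\big(2z-(2i+1)\big)
\]
is positive.
Each site covers half of the types.
Let $\omega_{ij}$ be the fraction of types covered by neither $f_i$ nor $f_j$; the same fraction is covered by both.
It equals $|i-j|/(2N)$ if $i-j$ is odd, and $\frac12-|i-j|/(2N)$ otherwise.
In both cases $\omega_{ij}\ge|i-j|/(2N)$.

For $W\in[-1,1]$, let $\Phi(W)=\big(\frac{1+W}2\varphi(0)+\frac{1-W}2\varphi(1)\big)^{1/p}$.
Since $\varphi(1)>\varphi(0)>0$, there are constants $c_1>0$ and $\Lambda\ge2$ with $c_1\le-\Phi'\le\Lambda c_1/2$.
Put $b_i=i/((1+\Lambda)N)$, and define
\[
v_i(z,e)=\begin{cases}1+b_i&\text{if $f_i$ covers $(z,e)$},\\-\Lambda b_i&\text{otherwise}.\end{cases}
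\]
Then $v_i=\alpha_i+\beta_is_i$, where $\alpha_i=(1+b_i-\Lambda b_i)/2$ and $\beta_i=(1+b_i+\Lambda b_i)/2$ lie in $[0,1]$.

\medskip\noindent\textbf{The signal.}
We generate the coordinates independently.
In each coordinate, every point receives a sign $y$, and its signal is $(1+y)/2$.
\begin{itemize}
\item With probability $0.9$, sites receive $+1$ and clients receive independent signs of mean $1/2$.
\item With probability $0.05$, clients receive $+1$ and $f_i$ receives a sign of mean $\alpha_i/h$.
\item With probability $0.05$, choose $l\in[h]$ uniformly, and an independent uniform sign $\chi(\cdot)$ for each string of $l$ bits.
A client of type $(z,e)$ receives $e$ times $\chi$ of the leading $l$ bits of the $h$-bit number $2z$.
For $f_i$, let $\pi$ be the leading $l$ bits of $2i+1$, and let $\pi'$ be $\pi$ with its last bit $\pi_l$ flipped.
Then $f_i$ receives $(-1)^{i+\pi_l}\chi(\pi')$ times an independent sign of mean $\beta_i$.
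\end{itemize}
The third case is the usual dyadic encoding of a comparison.
A site and a client use the same value of $\chi$ exactly when $l$ is the first position at which $2z$ and $2i+1$ differ.
The expected product of their signs in this case is therefore $\beta_is_i(z,e)/h$.

Overall, the expected product of signs is $0.45+v_i(z,e)/(20h)\ge0.4$ for a site and a client.
For two clients it is at most $0.9/4+0.1=0.325$.
By Fact \ref{fact}, with probability at least $1-1/n$, every pair with expected product $W$ is at distance $\Phi(W)+O(\sqrt{\log n/d})$.
By averaging, some fixed signal has this property with probability at least $1-1/n$ over the noise.
We work on this event.

\medskip\noindent\textbf{The losses.}
Let $\psi(v)=\Phi(0.45+v/(20h))$ and $\mu=c_1/(20h)$, so that $\mu\le-\psi'\le\Lambda\mu/2$.
Up to an error of $O(\sqrt{\log n/d}+N/n)$, the losses of $\{f_i\}$ and $\{f_i,f_j\}$ are
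\begin{align*}
U(i)&=\tfrac12\big(\psi(1+b_i)+\psi(-\Lambda b_i)\big),\\
U(i,j)&=\tfrac12\big(\psi(1+b_i)+\psi(1+b_j)\big)+\omega_{ij}V(\min(i,j)),
\end{align*}
where $V(m)=\psi(-\Lambda b_m)-\psi(1+b_m)\ge\mu$.
Since $d\le n$, taking $c_0$ small makes the error an arbitrarily small multiple of $\mu/N$.
It therefore suffices to compare these expressions with margin $\Omega(\mu/N)$.

First, $U(i)-U(0)\ge\Lambda\mu b_i/4$.
A single client has loss at least $\Phi(0.325)$ up to the same error, whereas $U(0)\le\Phi(0.4)$.
So $f_0$ is the medoid.

Next fix $j<N/2$.
For $i>j+1$, the bounds on $\psi'$ and $\omega_{ij}$ give
\[
U(i,j)-U(j+1,j)\ge-\frac{\mu(i-j-1)}{4N}+\frac{\mu(i-j-1)}{2N}\ge\frac\mu{4N}.
\]
For $i<j$, we have $V(j)-V(i)\le\Lambda\mu(j-i)/(2N)$, and so
\[
U(i,j)-U(j+1,j)\ge\frac{\mu(j+1-i)}{2(1+\Lambda)N}-\frac{\Lambda\mu(j-i)}{4N^2}=\Omega(\mu/N).
\]
Finally, every client is closer to $f_j$ than to any other client.
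Pairing $f_j$ with a client thus gives loss $U(j)$, up to the same error.
We have $U(j)-U(j+1,j)\ge(\frac12-\frac1{2N})\mu\ge\mu/4$, by considering the types covered by $f_{j+1}$ but not by $f_j$.
Hence $f_{j+1}$ is the unique best partner of $f_j$.

It follows that BUILD returns $\{f_0,f_1\}$.
From $\{f_j,f_{j+1}\}$ with $j+1<N/2$, no swap that keeps $f_j$ improves the loss.
The best swap that keeps $f_{j+1}$ strictly improves it and leads to $\{f_{j+1},f_{j+2}\}$.
So PAM makes at least $N/2-1$ swaps.
Moreover, $\OPT_1-\OPT_2=\Omega(\mu)$, which gives $\gamma=\Omega(1/\log n)$. \qed

\subsection{Part (c): BanditPAM}

In its first search, BanditPAM samples common reference points uniformly with replacement and averages each candidate's distances to them.
After $m$ references, candidate $i$ has confidence radius $\sigma_i\sqrt{\log(1/\delta)/m}$, where $\sigma_i$ is its sub-Gaussian parameter.
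A candidate is eliminated only if its average exceeds that of another by more than the sum of their radii.
Sampling continues until one candidate remains or $m\ge n$.

Let $A=\varphi(0)^{1/p}$ and $A+D=\varphi(1)^{1/p}$, so that $D>0$ is a constant.
By Fact \ref{fact}, with high probability all distances between distinct points are within $\epsilon=O(\sqrt{\log n/d})$ of $A$ inside a half, and of $A+D$ across the halves.
A sub-Gaussian parameter is at least the standard deviation, so $\sigma_i\ge D/3$ for all $i$.
Elimination therefore requires two averages to differ by more than $\frac{2D}3\sqrt{\log n/m}$.

Let $W_m$ be the difference between the numbers of references drawn from the two halves.
Let $G_m$ be the largest number of times that one point has been drawn.
Any two averages differ by at most
\[
D|W_m|/m+AG_m/m+2\epsilon,
\]
where the middle term accounts for a candidate being its own reference.
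The sequence $W_m$ is a simple random walk.
By the law of the iterated logarithm, $\max_{m\le n}|W_m|/\sqrt m=o(\sqrt{\log n})$ in probability.
With probability $1-o(1)$, the first $n^{1/3}$ references are distinct and $G_n\le\log n$, so $G_m\le\sqrt m$ for all $m\le n$.
The first two terms are thus $o(\sqrt{\log n/m})$, uniformly in $m\le n$.
The third is at most $\frac D3\sqrt{\log n/m}$ when $m\le c_2d$, for a small constant $c_2$.
Hence all $n$ candidates are evaluated on the first $\Omega(\min(n,d))$ references. \qed

\end{document}
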